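# The Minimax Error of $m$ Features Built from $p$ Sampled Points: When Randomized Nyström Regression Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression on a large data set usually replaces each input by a short feature vector. The randomized Nyström method samples $p$ inputs and compresses their kernel columns to $m$ features by a randomized SVD. We determine how accurate these features are and whether any construction is better. Assume a bounded kernel, effective dimension $O(\lambda^{-\gamma})$ with $0<\gamma\le1$, and a source condition of order $r\ge1/2$. Put $s=m^{-1/\gamma}$, $t=\max\{s,1/p\}$, $\theta=\min\{1,(2r-2)_+\}$ and $\Psi=t^{2r-1}+t^{(1-\gamma)\theta}/p$. For all $m$ and $p$, up to constant factors, the minimax expected squared approximation error is $t\Psi$ for features computed from kernel values at the sampled points. It is $s\Psi$ for arbitrary features chosen without labels. The randomized Nyström method with at least $r-1$ multiplications by the Gram matrix attains the first value. It attains the second when half of its features are replaced by paths of a Gaussian process. For regression from $n$ bounded labels, we deduce the exact order of the number of uniformly sampled columns needed for the minimax rate over this class. The result removes the logarithm from the known bound and improves it polynomially when $r>1$ and $\gamma<1$. As $r\to\infty$, the exponent of $n$ tends to $1/(3-\gamma)$ instead of $1/2$.

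*Keywords.* kernel regression, Nyström method, randomized SVD, random features, minimax rates

## 1. Introduction

Kernel methods fit a linear model in a Hilbert space that is accessed through a kernel $k$. Exact kernel regression on $n$ points involves an $n\times n$ matrix, which is too large in many applications. The usual remedy is linear regression on $m\ll n$ features. Random features [10] are drawn without looking at the data. Nyström features [18] are computed from kernel values at $m$ sampled inputs, called landmarks. The two approaches are compared in [20].

Li, Bi, Kwok and Lu [7] sample $p>m$ landmarks and reduce the dimension to $m$ by a randomized SVD [6] of their Gram matrix. Trokicić and Todorović [14] apply this construction, which they call RNyström, to regression. They report that the extra columns improve prediction on most of their data sets, and they seek an expected error bound in the style of Bach [1].

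Their Theorem 3.7 requires only $p$ to be large, and it cannot hold in that form. If the kernel matrix has more all-ones diagonal blocks than there are features, then the exact error on its range vanishes with the ridge parameter, while the approximate error does not. The underlying questions remain. How much does a larger $p$ gain for a given $m$? Could another construction make better use of the same $p$ points? How many columns does optimal prediction require?

We answer these questions in the worst case over the standard class of problems with a bounded kernel, capacity exponent $\gamma\in(0,1]$ and source exponent $r\ge1/2$. Throughout the paper,

$$
s=m^{-1/\gamma},\qquad t=\max\{s,1/p\},\qquad \theta=\min\{1,(2r-2)_+\},
$$
$$
\Psi(\tau)=\tau^{2r-1}+\frac{\tau^{(1-\gamma)\theta}}{p},\qquad \beta=\min\{2r,\ 2+(1-\gamma)\theta\}. \tag{1}
$$

Note that $t\Psi(t)\asymp p^{-\beta}$ when $t=1/p$. The following results hold up to constants, with no logarithmic factors.

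* **Features computed from the landmarks.** The minimax expected squared approximation error is $t\Psi(t)$. RNyström attains it with $q\ge r-1$ multiplications by the Gram matrix, so the choice $q=1$ of [14] suffices for $r\le2$. Raising $p$ lowers the error from $m^{-\beta}$, the value for plain Nyström, to $m^{-2r/\gamma}$.
* **Arbitrary features.** Among all feature maps that use the kernel and $p$ unlabeled points, including nonlinear ones, the minimax error is $s\Psi(t)$. Thus RNyström is optimal among all maps exactly when $p\gtrsim m^{1/\gamma}$. Below this threshold, the optimum is attained by combining it with Gaussian random features. For $p=m$, $r>1/2$ and $\gamma<1$, the combination is polynomially better than every landmark map and every data-independent map.
* **Regression.** With $n$ bounded labels, the minimax error for landmark features is $n^{-2r/(2r+\gamma)}+t\Psi(t)$. Hence the number of uniformly sampled columns needed for the optimal rate is of order $n^{2r/(\beta(2r+\gamma))}$.

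The rate $n^{-2r/(2r+\gamma)}$ is classical [2, 3], and kernel principal component regression on the full sample is analyzed in [5]. Rudi, Camoriano and Rosasco [11] attain this rate for $r\le1$ with $O(n^{1/(2r+\gamma)}\log n)$ uniform landmarks. The closest result to ours is that of Lin and Cevher [8], who attain it for $r\ge1$ with $O(n^{r/(2r+\gamma)}\log n)$ uniform landmarks. Wang and Wang [17] extend that analysis using an embedding assumption, which we do not make.

The analyses in [8, 11], like the subspace bounds of [12], control an operator norm of the projection error. For $r\le1$ this gives the right order up to logarithms, but it limits the exponent of $p$ to $2$. We follow a fixed target instead, and find that the exponent continues to grow until $r=3/2$, where it equals $3-\gamma$.

Several ingredients are borrowed. The exchangeability argument is modeled on Mourtada and Rosasco [9], and the treatment of Gaussian sketches follows [6]. Lemma 3.3 plays the role of the interpolation step of Rudi and Rosasco [13]. The saturation of Gaussian-type random features at $r=1/2$ is known [4]. Landmarks and random features were combined in [19] for another purpose, posterior sampling.

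Section 2 describes the setting and the algorithms. Section 3 determines the minimax approximation errors, and Section 4 treats regression.

## 2. Features from sampled points

### 2.1. Setting

Let $k$ be a measurable kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space $H$. Write $\|\cdot\|$ for its norm, $\phi(x)=k(x,\cdot)$, and $(a\otimes b)u=\langle b,u\rangle a$. For an input distribution $\rho$, let $\Sigma=E[\phi(x)\otimes\phi(x)]$. The norm of $L^2(\rho)$ is $\|\cdot\|_\rho$, so $\|u\|_\rho^2=\langle u,\Sigma u\rangle$ for $u\in H$. If $\iota:H\to L^2(\rho)$ is the natural map, then $\Sigma=\iota^*\iota$, and we put $T=\iota\iota^*$.

Fix $\gamma\in(0,1]$, $r\ge1/2$ and $\kappa\ge2$. We call $(\rho,f)$ *admissible* if

$$
\mathcal N(\lambda):=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le\kappa\lambda^{-\gamma}\ \text{ for all }\lambda>0,
\qquad
f\in B_r:=\{\Sigma^{r-1/2}w:\|w\|\le1\}. \tag{2}
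$$

The second condition is the usual source condition $f=T^rg$ with $\|g\|_\rho\le1$. Constants $C,c>0$, and those hidden in $\asymp$ and $\gtrsim$, depend only on $r,\gamma,\kappa$ and on the parameters $q,j,G$ where these occur.

The landmarks $\hat x_1,\dots,\hat x_p$ are independent with law $\rho$. A uniform subsample of an i.i.d. data set has this law. A *feature map* is a rule that receives the landmarks and returns a space $F$ of measurable functions with $\dim F\le m$. It may be randomized and may use $k,r,\gamma,\kappa$. Its error is

$$
\sup_{(\rho,f)\text{ admissible}}E\inf_{h\in F}\|f-h\|_\rho^2 . \tag{3}
$$

A *landmark function* is a function that depends on $x$ only through $k(x,\hat x_1),\dots,k(x,\hat x_p)$ and $k(x,x)$, possibly nonlinearly. A *landmark map* is a feature map that returns only landmark functions.

Let $\mathcal A(m,p)$ be the infimum of (3) over all feature maps, followed by the supremum over kernels. Define $\mathcal A_L(m,p)$ in the same way using landmark maps. When $\rho$ is uniform on a fixed data set, the expectation in (3) is the in-sample error of least squares with columns sampled with replacement.

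### 2.2. Nyström and RNyström features

Put $\phi_i=\phi(\hat x_i)$ and $\hat\Sigma=\frac1p\sum_i\phi_i\otimes\phi_i$. Let $F_{\rm eig}$ be spanned by $m$ leading eigenvectors of $\hat\Sigma$, omitting those with eigenvalue zero. It is computed from the eigendecomposition of the Gram matrix $W=(k(\hat x_i,\hat x_j))$. For $p=m$ it is the plain Nyström space. The randomized version avoids this eigendecomposition.

**Algorithm 1** (RNyström features; input: landmarks, $m$, an integer $q\ge0$).

1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{p\times m}$.
2. Compute an orthonormal basis $Z$ of the range of $W^q\Omega$.
3. Compute $Z^TWZ=UDU^T$, discarding zero eigenvalues.
4. Return $z(x)=D^{-1/2}U^TZ^T\big(k(\hat x_i,x)\big)_{i\le p}$.

For $q=1$ these are the features of Algorithm 2 in [14], with the oversampling columns counted among the $m$ features. The coordinates of $z$ are orthonormal in $H$, and we denote their span by $F_q$. Given the landmarks, $F_q$ is spanned by $m$ independent centered Gaussian vectors with covariance $\hat\Sigma^{2q+1}$, because

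$$
\sum_i(W^q\Omega)_{ij}\,\phi_i=(p\hat\Sigma)^q\sum_i\Omega_{ij}\,\phi_i .
$$

### 2.3. A combination of RNyström and Gaussian features

Let $(e_i)$ be an orthonormal basis of $H$ and let $\xi_i$ be independent standard normal variables. A *Gaussian feature* is $\omega(x)=\sum_i\xi_ie_i(x)$, set to zero where the series diverges. It is a path of the Gaussian process with covariance $k$. For every $\rho$, it is a centered Gaussian element of $L^2(\rho)$ with covariance $T$.

**Algorithm 2** (combined features).

1. Compute $\lfloor m/2\rfloor$ features by Algorithm 1.
2. Append $\lceil m/2\rceil$ independent Gaussian features.

For a linear kernel, step 2 is a Gaussian projection. For other kernels we make no claim about the cost of evaluating the paths.

## 3. Analysis of the approximation error

We start with a known fact about Gaussian matrices.

**Theorem 3.1** ([6, Proposition 10.1] and rotation invariance). *If $\Gamma$ is a standard Gaussian $a\times m$ matrix and $m\ge a+2$, then $E\|\Gamma^+w\|^2=\|w\|^2/(m-a-1)$ for every $w\in\mathbb R^a$.*

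In the next four lemmas, $\rho$ satisfies (2) and $\tau\in[1/p,1]$. Define

$$
Q=\tau(\hat\Sigma+\tau)^{-1},\qquad \bar Q=\tau(\Sigma+\tau)^{-1},\qquad Q_-=\tau\big(\hat\Sigma-\tfrac1p\phi_p\otimes\phi_p+\tau\big)^{-1},
$$
$$
\ell=\langle\phi_p,Q_-\phi_p\rangle,\qquad \hat d=\operatorname{tr}\hat\Sigma(\hat\Sigma+\tau)^{-1},\qquad \|u\|_*^2=\langle u,(\hat\Sigma+\tau)u\rangle .
$$

The three operators lie between $0$ and $I$, so $0\le\ell\le1$. The operator $Q_-$ is independent of $\hat x_p$. The resolvent identity gives

$$
Q_--Q=\frac{(Q_-\phi_p)\otimes(Q\phi_p)}{p\tau},\qquad Q_-\phi_p=\Big(1+\frac{\ell}{p\tau}\Big)Q\phi_p . \tag{4}
$$

If a random vector $u$ is a symmetric function of the landmarks, exchangeability gives

$$
E|\langle\phi_p,u\rangle|^2=E\langle u,\hat\Sigma u\rangle\le E\|u\|_*^2 . \tag{5}
$$

We write $\Pi$ and $\hat\Pi$ for the spectral projections of $\Sigma$ and $\hat\Sigma$ on $(\tau,\infty)$. Their ranks are at most $2\mathcal N(\tau)$ and $2\hat d$.

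**Lemma 3.2.** *The following bounds hold.*

1. $Ee^{\hat d}\le e^{4\mathcal N(\tau)}$ *and* $E\ell\le4\kappa\tau^{1-\gamma}$.
2. $E\langle\phi_p,Q_-u\rangle^2\le8\tau\langle u,\bar Qu\rangle$ *for every fixed $u\in H$.*

*Proof.* (1) The matrix $W$ is the sum of the Gram matrices of the vectors $\Pi\phi_i$ and of the vectors $(I-\Pi)\phi_i$. By Weyl's inequality,

$$
\hat d\le\operatorname{rank}\Pi+Y,\qquad Y=\sum_i\frac{\|(I-\Pi)\phi_i\|^2}{p\tau}.
$$

The summands are independent and lie in $[0,1]$, so $Ee^Y\le e^{2EY}$. If $\mu_i$ are the eigenvalues of $\Sigma$, then

$$
\operatorname{rank}\Pi+EY=\sum_i\min\{1,\mu_i/\tau\}\le2\mathcal N(\tau).
$$

This proves the first bound and $E\hat d\le2\mathcal N(\tau)$. By (4) and exchangeability, $E\ell\le2E\langle\phi_p,Q\phi_p\rangle=2\tau E\hat d$.

(2) Put $v=(\Sigma+\tau)^{-1}u$ and $z=(\hat\Sigma+\tau)^{-1}u$. Then

$$
2\langle u,z\rangle=2\langle\hat\Sigma v,z\rangle+2\langle u-\hat\Sigma v,z\rangle\le\langle v,\hat\Sigma v\rangle+\tau^{-1}\|u-\hat\Sigma v\|^2+\|z\|_*^2 .
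$$

Here $\|z\|_*^2=\langle u,z\rangle$ and $E\|u-\hat\Sigma v\|^2\le\tau^2\|v\|^2+\|v\|_\rho^2/p$. Since $p\tau\ge1$, we obtain $E\langle u,z\rangle\le2\langle u,v\rangle$, that is, $EQ\preceq2\bar Q$. Now (4), (5) and $Q\hat\Sigma Q\preceq\tau Q$ give

$$
E\langle\phi_p,Q_-u\rangle^2\le4E\langle Qu,\hat\Sigma Qu\rangle\le8\tau\langle u,\bar Qu\rangle.\qquad\square
$$

The next lemma is the source of the exponent $\theta$. It says that a smooth function cannot concentrate on the points where $\ell$ is large.

**Lemma 3.3.** *If $u\in B_r$ and $v=(\Sigma+\tau)^{-1}u$, then*

$$
E[\ell\,v(\hat x_p)^2]+\tau^2\|v\|_\rho^2\le Cp\,\Psi(\tau).
$$

*Proof.* If $r\le1$, then $\|v\|_\rho^2\le\tau^{2r-2}\le p\tau^{2r-1}$, and it suffices to use $\ell\le1$.

Let $r>1$ and put $\eta=\tau^{1-\gamma}$. Then $\tau^2\|v\|_\rho^2\le\tau^2\le\eta^\theta$. Split $v=v'+v''$ according to the spectral intervals $[\eta,1]$ and $[0,\eta)$ of $\Sigma$. The source condition gives

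$$
\sup_xv'(x)^2\le\|v'\|^2\le\eta^{\theta-1},\qquad \|v''\|_\rho^2\le\eta^{2r-2}\le\eta^\theta .
$$

By Lemma 3.2, $E[\ell\,v(\hat x_p)^2]\le2\eta^{\theta-1}E\ell+2\eta^\theta\le C\eta^\theta\le Cp\,\Psi(\tau)$. $\square$

We now compare the empirical and population resolvents on a fixed smooth vector. No uniform comparison of $\hat\Sigma+\tau$ with $\Sigma+\tau$ is used, which is why no logarithm appears.

**Lemma 3.4.** *For $u\in B_r$ and an integer $j\ge1$,*

$$
E\|Q^ju-\bar Q^ju\|_*^2\le C\tau\Psi(\tau).
$$

*If $j\ge r$, then also $E\|Q^ju\|_*^2\le C\tau\Psi(\tau)$.*

*Proof.* First let $j=1$. Put $v=(\Sigma+\tau)^{-1}u$, $g=v(\hat x_p)$, $h=Qu-\tau v$ and $X=E\|h\|_*^2$. Since $(\hat\Sigma+\tau)h=\tau(\Sigma-\hat\Sigma)v$, exchangeability gives

$$
X=\tau E\langle h,\Sigma v-g\phi_p\rangle .
$$

The right side vanishes if $h$ is replaced by $Q_-u-\tau v$, which is independent of $\hat x_p$. Subtract this zero and use (4) together with $\langle\phi_p,Qu\rangle=\tau g+\langle\phi_p,h\rangle$. We get

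$$
X=\frac1pE\Big[\big(\tau g+\langle\phi_p,h\rangle\big)\big(\ell g-\langle\phi_p,Q_-\Sigma v\rangle\big)\Big].
$$

One of the four terms has a favorable sign, since $E[g\langle\phi_p,Q_-\Sigma v\rangle]=E\langle\Sigma v,Q_-\Sigma v\rangle\ge0$. Moreover, $E\langle\phi_p,h\rangle^2\le X$ by (5), and $E\langle\phi_p,Q_-\Sigma v\rangle^2\le8\tau^2\|v\|_\rho^2$ by Lemma 3.2. The Cauchy–Schwarz inequality and Lemma 3.3 yield

$$
X\le C\tau\Psi(\tau)+C\sqrt{X\Psi(\tau)/p}.
$$

As $1/p\le\tau$, it follows that $X\le C\tau\Psi(\tau)$.

For general $j$, write

$$
Q^j-\bar Q^j=\sum_{i=0}^{j-1}Q^{j-1-i}(Q-\bar Q)\bar Q^i .
$$

Each $\bar Q^iu$ lies in $B_r$, and $Q$ is a contraction for $\|\cdot\|_*$. This proves the first claim. For $j\ge r$, the second follows from

$$
E\|\bar Q^ju\|_*^2\le\sup_{\mu\ge0}\mu^{2r-1}\tau^{2j}(\mu+\tau)^{1-2j}\le\tau^{2r}.\qquad\square
$$

The next lemma passes from the landmarks to a new point.

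**Lemma 3.5.** *Let $u\in B_r$, let $j\ge r$ be an integer, and let $G\in C^\infty[0,1]$. Then $h=G(Q)Q^ju$ satisfies*

$$
E\big[\|h\|_\rho^2+\tau\|h\|^2\big]\le C\tau\Psi(\tau).
$$

*Proof.* We have $\tau\|h\|^2\le\|G\|_\infty^2\|Q^ju\|_*^2$, so Lemma 3.4 bounds the second term.

For the first term, add a landmark and replace $(p,\tau)$ by $(p+1,\,p\tau/(p+1))$. The new pair is allowed, its operator $Q_-$ is the old $Q$, and $\tau\Psi(\tau)$ does not increase. It therefore suffices to prove, for all allowed $p$ and $\tau$, that

$$
E\langle\phi_p,G(Q_-)Q_-^ju\rangle^2\le C\tau\Psi(\tau).
$$

We use the decomposition

$$
G(Q_-)Q_-^ju=G(Q)Q^ju+G(Q_-)(Q_-^j-Q^j)u+\big(G(Q_-)-G(Q)\big)Q^ju \tag{6}
$$

and bound the inner product of each term with $\phi_p$. For the first term, apply (5) and Lemma 3.4.

For the second term, (4) gives

$$
Q_-^j-Q^j=\frac1{p\tau}\sum_{i=1}^j(Q_-^{j+1-i}\phi_p)\otimes(Q^i\phi_p).
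$$

Since $|\langle\phi_p,G(Q_-)Q_-^a\phi_p\rangle|\le\|G\|_\infty\ell$ for $a\ge1$, the inner product is at most

$$
\frac{\|G\|_\infty}{p\tau}\sum_{i=1}^j\ell\,|\langle\phi_p,Q^iu\rangle|
$$

in absolute value. Write $Q^iu=\tau v_i+(Q^iu-\bar Q^iu)$ with $v_i=(\Sigma+\tau)^{-1}\bar Q^{i-1}u$. By Lemma 3.3, the parts $\tau v_i$ contribute at most $C\Psi(\tau)/p$ to the second moment. By (5) and Lemma 3.4, the remaining parts contribute at most $C\tau\Psi(\tau)$.

For the third term, complexify $H$ and extend $G$ to a smooth function of period $2$. Then $G(y)=\sum_\nu c_\nu e^{\mathrm i\pi\nu y}$ with $\sum_\nu|\nu c_\nu|<\infty$. Duhamel's formula reads

$$
e^{\mathrm iaQ_-}-e^{\mathrm iaQ}=\mathrm ia\int_0^1e^{\mathrm ia(1-b)Q_-}(Q_--Q)e^{\mathrm iabQ}\,db .
$$

Together with (4), it implies

$$
\big|\langle\phi_p,(e^{\mathrm iaQ_-}-e^{\mathrm iaQ})Q^ju\rangle\big|\le|a|\int_0^1\big|\langle\phi_p,e^{\mathrm iabQ}Q^{j+1}u\rangle\big|\,db .
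$$

The vector $e^{\mathrm iabQ}Q^{j+1}u$ is symmetric in the landmarks. By (5), the integrand has second moment at most $E\|Q^ju\|_*^2$. Minkowski's inequality and Lemma 3.4 complete the proof. $\square$

One more lemma covers both the randomized SVD and the Gaussian features.

**Lemma 3.6.** *Let $A$ be a Hilbert–Schmidt operator and $m\ge4$. Let $V$ be spanned by $m$ independent centered Gaussian vectors with covariance $AA^*$. Put $R=\min\{\|A-B\|_{HS}^2:\operatorname{rank}B\le m/4\}$. Then, for every fixed $w$,*

$$
E\operatorname{dist}^2(Aw,V)\le\frac{4R}{m}\|w\|^2 .
$$

*Proof.* Use singular coordinates, and split them after the first $a=\min\{\lfloor m/2\rfloor,\operatorname{rank}A\}$ indices. Then $Aw=(D_1w_1,D_2w_2)$. The Gaussian vectors are the columns of $\binom{D_1\Gamma_1}{D_2\Gamma_2}$, with independent standard Gaussian arrays $\Gamma_1,\Gamma_2$. We have $\|D_2\|_{HS}^2\le R$. Since the singular values decrease, we also have $\|D_2\|^2\le4R/m$.

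The coefficient vector $\Gamma_1^+w_1$ reproduces the first block exactly. By Theorem 3.1, its expected squared error is

$$
\frac{\|D_2\|_{HS}^2\|w_1\|^2}{m-a-1}+\|D_2w_2\|^2\le\frac{4R}m\|w\|^2 .\qquad\square
$$

We can now bound the error of both algorithms.

**Theorem 3.7.** *Let $(\rho,f)$ be admissible, $m,p\ge1$ and $q\ge r-1$.*

*(a) For $F=F_{\rm eig}$ and for $F=F_q$,*
$$
E\min_{h\in F}\big[\|f-h\|_\rho^2+t\|f-h\|^2\big]\le Ct\Psi(t).
$$

*(b) The space $F$ produced by Algorithm 2 satisfies* $E\min_{h\in F}\|f-h\|_\rho^2\le Cs\Psi(t)$.

*Proof.* If $m<128\kappa$, then $s\Psi(t)\ge s^{2r}\ge c$, and $h=0$ suffices. Otherwise put

$$
\sigma=(128\kappa/m)^{1/\gamma},\qquad \tau=\max\{\sigma,1/p\}.
$$

Then $t\le\tau\le\min\{1,Ct\}$ and $\mathcal N(\tau)\le\mathcal N(\sigma)\le m/128$. By Lemma 3.2, the event $\mathcal E=\{\hat d\le m/16\}$ fails with probability at most $e^{-m/32}\le Cs^{2r}$.

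(a) Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,1/3]$ and to $1$ on $[1/2,1]$. Define $P=I-\chi(Q)$ on $\mathcal E$, and $P=0$ otherwise. The function $\chi(y)/y^{\lceil r\rceil}$ is smooth, so Lemma 3.5 gives

$$
E\big[\|u-Pu\|_\rho^2+t\|u-Pu\|^2\big]\le Ct\Psi(t)\qquad\text{for every }u\in B_r . \tag{7}
$$

On $\mathcal E$, the range of $P$ lies in that of $\hat\Pi$, whose rank is at most $m/8$. Thus $Pf\in F_{\rm eig}$, and the claim for $F_{\rm eig}$ follows.

For $F_q$ it remains to approximate $Pf$, and we may assume that $\mathcal E$ holds. Condition on the landmarks and apply Lemma 3.6 with

$$
A=(\Sigma+\tau)^{1/2}\hat\Sigma^{q+1/2},\qquad w=\hat\Sigma^{-q-1/2}Pf .
$$

The operator $A-(I-\Pi)A(I-\hat\Pi)$ has rank at most $m/64+m/8\le m/4$. Hence

$$
R\le2\tau\operatorname{tr}\big[\hat\Sigma^{2q+1}(I-\hat\Pi)\big]\le4\tau^{2q+2}\hat d\le\tau^{2q+2}m/4 .
$$

On the range of $\hat\Pi$ we have $\hat\Sigma^{-1}\preceq2Q/\tau$, and these operators commute. So $\|w\|^2\le(2/\tau)^{2q+1}\langle f,Q^{2q+1}f\rangle$. Therefore

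$$
E_\Omega\min_{h\in F_q}\|(\Sigma+\tau)^{1/2}(Pf-h)\|^2\le2^{2q+1}\tau\langle f,Q^{2q+1}f\rangle=2^{2q+1}\|Q^{q+1}f\|_*^2 .
$$

Since $q+1\ge r$, Lemma 3.4 and (7) prove (a).

(b) Apply (a) with $\lfloor m/2\rfloor$ features, which changes $t$ by at most a constant factor. This gives an element $h$ of the RNyström space with $E\|f-h\|^2\le C\Psi(t)$. It is independent of the Gaussian features.

Now apply Lemma 3.6 to the $\lceil m/2\rceil$ Gaussian features, with $A=\iota$ and $w=f-h$. At most $m/64$ eigenvalues of $\Sigma$ exceed $\sigma$, and the others sum to at most $2\sigma\mathcal N(\sigma)\le\sigma m/64$. So these features approximate $f-h$ in $L^2(\rho)$ with expected squared error at most $\sigma\|f-h\|^2$. Since $\sigma\le Cs$, the claim follows. $\square$

We turn to lower bounds. They all use one kernel, the linear kernel on the unit ball of $\ell^2$.

Take orthonormal vectors $e_0$ and $e_{ij}$, where $1\le i\le N$ and $1\le j\le L$, and put $D=NL$. The indices with a common $i$ form a *block*. Fix $a,\mu\ge0$, $\Delta>0$ and $a_0\in\{0,1/4\}$ such that

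$$
D(\mu+a)^\gamma\le\tfrac14,\qquad N\Delta^\gamma\le\tfrac14,\qquad \mu\le\tfrac14(a+\Delta). \tag{8}
$$

For $J\in\{1,\dots,L\}^N$, let $\rho_J$ assign

* mass $a_{ij}=a+\Delta\mathbf 1\{j=J_i\}$ to $u_{ij}=(e_0+e_{ij})/\sqrt2$;
* mass $1/(4D)$ to $b_{ij}=2\sqrt{D\mu}\,e_{ij}$;
* mass $a_0$ to $e_0$, and the remaining mass to $0$.

The points $u_{ij}$ have total mass $M=Da+N\Delta$. By (8), $M\le1/2$ and $\|b_{ij}\|\le1$, so $\rho_J$ is well defined. The next lemma shows that the leading eigenfunction, which satisfies every source condition after scaling, encodes $J$.

**Lemma 3.8.** *There is a vector $w_J$ such that $\rho_J$ and $f_J=\langle w_J,\cdot\rangle$ are admissible, and*

$$
\langle w_J,e_{ij}\rangle=\alpha+\delta\,\mathbf 1\{j=J_i\},\qquad \delta\ge c\Delta(a_0+M)^{r-3/2},
$$

*where $\alpha$ and $\delta$ do not depend on $J$.*

*Proof.* The compression of $\Sigma$ to the span of the $e_{ij}$ is diagonal, with entries $\mu+a_{ij}/2$. Interlacing and (8) give

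$$
\operatorname{tr}\Sigma^\gamma\le1+D(\mu+a)^\gamma+N\Delta^\gamma\le2 .
$$

Since $y/(1+y)\le y^\gamma$, the capacity condition holds.

Let $\Lambda$ be the largest eigenvalue of $\Sigma$. By symmetry, it does not depend on $J$. Testing on $e_0$ and on $u_{iJ_i}$ gives $\Lambda\ge a_0+M/2$ and $\Lambda\ge a+\Delta$. Also $\Lambda\le a_0+M+\mu\le2(a_0+M)$. In particular, (8) implies $\Lambda-\mu-a_{ij}/2\ge\Lambda/4$. The eigenvalue equations therefore show that a leading eigenvector is

$$
v=e_0+\sum_{i,j}v_{ij}e_{ij},\qquad v_{ij}=\frac{a_{ij}}{2\Lambda-2\mu-a_{ij}} .
$$

The $v_{ij}$ are nonnegative and sum to at most $2M/\Lambda\le4$, so $\|v\|^2\le17$. Their two possible values differ by at least $\Delta/(2\Lambda)$. Take $w_J=\Lambda^{r-1/2}v/\|v\|$. $\square$

**Theorem 3.9.** *Consider the linear kernel on the unit ball of $\ell^2$, and let $m,p\ge1$.*

*(a) Every feature map has error (3) at least $cs\Psi(t)$.*

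*(b) There is an admissible pair with $E\inf_h\|f-h\|_\rho^2\ge cp^{-\beta}$, where the infimum is over all landmark functions.*

*Proof.* **Step 1: the term $s^{2r}$.** Put $\mu=(2m)^{-1/\gamma}$. Let $\rho$ be uniform on the points $\sqrt{2m\mu}\,e_j$, for $2m$ orthonormal vectors $e_j$. Then $\operatorname{tr}\Sigma^\gamma=1$. The $2m$ targets $\mu^{r-1/2}\langle e_j,\cdot\rangle$ are admissible and orthogonal in $L^2(\rho)$, with squared norm $\mu^{2r}$. Their average squared distance from any space of dimension $m$ is at least $\mu^{2r}/2$. Hence (3) is at least $cs^{2r}$.

**Step 2: reduction to uncertainty about $J$.** Take the family $\rho_J$ with $\mu>0$, $L\ge2$ and $D\ge16m$, and draw $J$ uniformly. The likelihood of the landmarks factorizes over the blocks, so the $J_i$ remain independent under the posterior. Call a block *unresolved* if every value of $J_i$ has posterior probability at least $1/(2L)$. Suppose that each block is unresolved with probability at least $1/2$. We claim that

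$$
E\inf_{h\in F}\|f_J-h\|_{\rho_J}^2\ge\mu\delta^2N/16 . \tag{9}
$$

Let $\xi=(\mathbf 1\{j=J_i\})_{ij}\in\mathbb R^D$. Let $V\subset\mathbb R^D$ be spanned by the all-ones vector and the vectors $(h(b_{ij}))_{ij}$ with $h\in F$. Counting only the error at the points $b_{ij}$ gives

$$
\inf_{h\in F}\|f_J-h\|_{\rho_J}^2\ge\mu\delta^2\operatorname{dist}^2(\xi,V).
$$

Condition on the landmarks and on the randomness of the map. Then $V$ is fixed, and $\dim V\le m+1$. The covariance of $\xi$ is block diagonal, and on an unresolved block it dominates $\frac1{2L}(I-\frac1L\mathbf 1\mathbf 1^T)$. If there are $S$ unresolved blocks, the conditional mean of $\operatorname{dist}^2(\xi,V)$ is thus at least

$$
\frac{S(L-1)-m-1}{2L}.
$$

Since $(L-1)ES\ge D/4$ and $m+1\le D/8$, we obtain (9).

From now on, put $c_0=128^{-1/\gamma}$. Take $a_0=1/4$ if $r>3/2$, and $a_0=0$ otherwise. Each choice below satisfies (8) and $N\Delta^2\asymp M/p$. Lemma 3.8 then gives

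$$
N\delta^2\ge c\,M^{\min\{1,\,2r-2\}}/p . \tag{10}
$$

**Step 3: part (a) when $t=s$.** If $r\le1$, then $s\Psi(t)\le2s^{2r}$, and Step 1 suffices. For $r>1$ choose

$$
N=8m,\qquad L=2,\qquad a=c_0s,\qquad \mu=a/4,\qquad \Delta=\tfrac{c_0}{10}\sqrt{s/p}.
$$

Then $\Delta\le a/10$ and $M\asymp t^{1-\gamma}$. Let $n_1,n_2$ count the landmarks at $u_{i1},u_{i2}$. The posterior log-odds of $J_i$ are at most $(\Delta/a)|n_1-n_2|$ in absolute value. Because $p\Delta^2/a\le1/100$,

$$
\frac\Delta aE|n_1-n_2|\le\frac{p\Delta^2}a+\sqrt{\frac{3p\Delta^2}a}<\frac12 .
$$

With probability at least $1/2$, the log-odds therefore lie in $[-1,1]$, and the block is unresolved. By (9) and (10), the error is at least $cs\,t^{(1-\gamma)\theta}/p$. Step 1 supplies the other term of $s\Psi(t)$.

**Step 4: part (a) when $t=1/p>s$.** Let $N=\lceil p^\gamma\rceil$ if $r\ge1$, and $N=1$ otherwise. In both cases $N\le m$. Choose

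$$
L=\lceil16m/N\rceil,\qquad a=0,\qquad \mu=c_0s/4,\qquad \Delta=c_0/p .
$$

Then $16m\le D\le17m$. With probability at least $1-c_0$, no point $u_{ij}$ of a given block is a landmark, and the posterior of $J_i$ is then uniform. So (9) applies.

We have $M\asymp t^{1-\gamma}$ for $r\ge1$, and $M\asymp t$ for $r<1$. In either case, (10) gives $N\delta^2\ge c\Psi(1/p)$. This proves (a).

**Step 5: part (b).** Take $N$ as in Step 4, with $L=2$, $a=\Delta=c_0/p$, $\mu=0$ and any $J$. Again $N\delta^2\ge c\Psi(1/p)$.

With probability at least $1-3c_0$, neither $u_{i1}$ nor $u_{i2}$ is a landmark. These two unit vectors then have the same inner product with every landmark, so every landmark function takes the same value on them. The values of $f_J$ differ by $\delta/\sqrt2$. Such a block contributes at least $a\delta^2/4$ to the error. The expected total is at least $cp^{-1}\Psi(1/p)\ge cp^{-\beta}$. $\square$

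The upper and lower bounds together give the main result.

**Theorem 3.10.** *Let $0<\gamma\le1$, $r\ge1/2$ and $\kappa\ge2$. For all $m,p\ge1$,*

$$
\mathcal A_L(m,p)\asymp t\,\Psi(t),\qquad \mathcal A(m,p)\asymp s\,\Psi(t).
$$

*The first order is attained by $F_{\rm eig}$ and by Algorithm 1, and the second by Algorithm 2, provided that the algorithms use $q\ge r-1$.*

*Proof.* The upper bounds are Theorem 3.7. Theorem 3.9(a) gives the lower bound for $\mathcal A$, and also for $\mathcal A_L$ when $t=s$. Theorem 3.9(b) gives the lower bound for $\mathcal A_L$ when $t=1/p$. $\square$

A data-independent map is a special feature map with $p=1$, so its worst-case error is at least $cm^{-1/\gamma}$. With $p=m$, the best landmark map has error of order $m^{-\beta}$. Algorithm 2 then has error of order $m^{-\beta-1/\gamma+1}$, which is polynomially smaller than both when $r>1/2$ and $\gamma<1$. The gains multiply because the landmarks reduce the $H$-norm of the residual, and the error of the Gaussian features is proportional to the square of that norm.

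## 4. Analysis of the prediction error

Let $(x_i,y_i)_{i\le n}$ be i.i.d. and independent of the landmarks, with $x_i\sim\rho$, $|y_i|\le1$ and $E[y_i\mid x_i]=f(x_i)$. If the landmarks must come from the training set and $p\le n/2$, we set them aside, which affects only the constants. We need one more known result.

**Theorem 4.1** (Matrix Chernoff [15]). *Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices with $EX_i=I$ and $\|X_i\|\le R$. Then $\frac1n\sum_iX_i\succeq I/2$ with probability at least $1-de^{-n/(8R)}$.*

We first treat the predictor of [14], which is ridge regression on RNyström features.

**Theorem 4.2.** *Let $(\rho,f)$ be admissible, and let $z$ come from Algorithm 1 with $q\ge r-1$. Let $\hat f=\langle\hat w,z\rangle$, where $\hat w$ minimizes $\sum_i(y_i-\langle w,z(x_i)\rangle)^2+\|w\|^2$. Then*

$$
E\|\hat f-f\|_\rho^2\le C\big(m/n+t\Psi(t)\big).
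$$

*Proof.* Condition on the features, let $x_0$ be a test point, and put $z_i=z(x_i)$. Note that $\|z_i\|\le1$. Define

$$
S_-=\Big(I+\sum_{i=1}^nz_iz_i^T\Big)^{-1},\qquad S=\Big(I+\sum_{i=0}^nz_iz_i^T\Big)^{-1}.
$$

As in (4), $S_-z_0=bSz_0$ with $b=1+z_0^TS_-z_0\le2$.

Given the inputs, the noise variables are independent and centered, with variance at most $1$. By exchangeability, their contribution to the error is at most

$$
E\sum_{i=1}^n(z_0^TS_-z_i)^2\le Ez_0^TS_-z_0\le2Ez_0^TSz_0\le\frac{2m}{n+1}.
$$

For the noiseless labels, the test residual is

$$
f(x_0)-z_0^TS_-\sum_{i=1}^nf(x_i)z_i=b\Big(f(x_0)-z_0^TS\sum_{i=0}^nf(x_i)z_i\Big).
$$

The bracket is a training residual of the ridge fit to all $n+1$ points. By exchangeability and the optimality of that fit, its second moment is at most $\|f-h\|_\rho^2+\|h\|^2/(n+1)$ for any $h\in F_q$. Take $h$ from Theorem 3.7(a), for which $E\|h\|^2\le C$. $\square$

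For large $m$, the term $m/n$ must be removed by stronger regularization. Let $\mathcal R(n,m,p)$ be the minimax value of $E\|\hat f-f\|_\rho^2$, defined like $\mathcal A_L$, when a landmark map chooses $F$ and any rule then chooses $\hat f\in F$ using the labeled sample.

**Theorem 4.3.** *Let $0<\gamma\le1$, $r\ge1/2$ and $\kappa\ge2$. For all $n,m,p\ge1$,*

$$
\mathcal R(n,m,p)\asymp n^{-2r/(2r+\gamma)}+t\Psi(t).
$$

*The upper bound is attained by $\lceil r\rceil$ steps of iterated ridge regression on a reweighted basis of $F_{\rm eig}$, tuned using $r,\gamma,\kappa$.*

*Proof.* **Lower bound.** The second term follows from Theorem 3.10. The first is classical [2, 3], and we verify it for our class.

Let $d=4\lceil(8n)^{\gamma/(2r+\gamma)}\rceil$ and $\mu=d^{-1/\gamma}$. Let $\rho$ be uniform on $d$ points $\sqrt{d\mu}\,e_j$. Every function with values $\pm\mu^r$ on these points is admissible. With labels in $\{-1,1\}$, changing one sign gives a Kullback–Leibler divergence of at most $4n\mu^{2r}/d\le1/2$. By Pinsker's inequality, each sign is misidentified with probability at least $1/4$ under the uniform prior. Summing over the points, as in Assouad's lemma [16], gives error at least $\mu^{2r}/4$.

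**The estimator.** We may assume $m\le n$. Indeed, replacing a larger $m$ by $n$ either leaves $t$ unchanged or gives $t\le1/n$, and in the latter case $t\Psi(t)\le2/n$.

Let $P$ be the operator in (7), with $P=0$ if $m<128\kappa$. Then (7) holds in both cases, $0\preceq P\preceq I$, and the range of $P$ lies in $F_{\rm eig}$. Put

$$
z(x)=P^{1/2}\phi(x),\qquad \lambda=n^{-1/(2r+\gamma)},\qquad j=\lceil r\rceil .
$$

Given the landmarks, let $S=E[z(x)\otimes z(x)]$ and $b=E[yz(x)]$. Let $\hat S,\hat b$ be their empirical versions. Starting from zero, define

$$
\hat w_i=(\hat S+\lambda)^{-1}(\hat b+\lambda\hat w_{i-1}),\qquad w_i=(S+\lambda)^{-1}(b+\lambda w_{i-1}),
$$

and return $\hat f=\langle\hat w_j,z\rangle$.

**Bias.** On $L^2(\rho)$, put $T_P=\iota P\iota^*$, $A=\lambda(T_P+\lambda)^{-1}$ and $\bar A=\lambda(T+\lambda)^{-1}$. Then $f-\langle w_i,z\rangle=A^if$. For $u\in B_r$, the resolvent identity gives

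$$
(A-\bar A)\iota u=A\iota(I-P)u',\qquad u'=\Sigma(\Sigma+\lambda)^{-1}u\in B_r .
$$

Telescope $A^i-\bar A^i$ as in Lemma 3.4. Using $\|A\|\le1$ and (7), we obtain

$$
E\|A^if\|_\rho^2\le C\big(\lambda^{2\min\{i,r\}}+t\Psi(t)\big),\qquad 1\le i\le j. \tag{11}
$$

**Estimation error.** The differences $\epsilon_i=\hat w_i-w_i$ satisfy

$$
\epsilon_i=(\hat S+\lambda)^{-1}(\lambda\epsilon_{i-1}+\zeta_i),\qquad \zeta_i=(\hat b-\hat Sw_i)-(b-Sw_i).
$$

Given the landmarks, $\zeta_i$ is the centered average of $n$ independent copies of $(y-\langle w_i,z\rangle)z$. Since $T_P\preceq T$, we have $\operatorname{tr}S(S+\lambda)^{-1}\le\mathcal N(\lambda)$. Hence

$$
E\|(S+\lambda)^{-1/2}\zeta_i\|^2\le\frac{\mathcal N(\lambda)}n+\frac{E\|A^if\|_\rho^2}{n\lambda}\le C\big(\lambda^{2r}+t\Psi(t)\big). \tag{12}
$$

The last step uses (11), $r\ge1/2$, $n\lambda\ge1$ and $\lambda^{-\gamma}/n=\lambda^{2r}$.

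Apply Theorem 4.1 on the range of $P$ to the matrices $(S+\lambda)^{-1/2}(z(x_i)\otimes z(x_i)+\lambda)(S+\lambda)^{-1/2}$, with $R=2/\lambda$. With probability at least $1-ne^{-n\lambda/16}$, we get $\hat S+\lambda\succeq(S+\lambda)/2$. On this event,

$$
\|(S+\lambda)^{1/2}\epsilon_i\|\le2\|(S+\lambda)^{1/2}\epsilon_{i-1}\|+2\|(S+\lambda)^{-1/2}\zeta_i\| .
$$

Iterating and using (11) and (12) bounds the contribution of this event by $C(\lambda^{2r}+t\Psi(t))$.

Finally, $\|\hat w_j\|\le j/\lambda$ always holds, and $n\lambda$ is a positive power of $n$. So the complementary event contributes at most $C/n$. $\square$

**Corollary 4.4.** *Consider the rate $\mathcal R(n,m,p)=O(n^{-2r/(2r+\gamma)})$ under the assumptions of Theorem 4.3.*

*(a) It requires $m\gtrsim n^{\gamma/(2r+\gamma)}$.*

*(b) If $m$ may be chosen freely, it is attainable if and only if $p\gtrsim n^{2r/(\beta(2r+\gamma))}$.*

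*(c) If $m\asymp n^{\gamma/(2r+\gamma)}$, it is attainable if and only if $p\gtrsim n^{(2r+1-\beta)/(2r+\gamma)}$. The predictor of Theorem 4.2 then attains it.*

*Proof.* With $\lambda=n^{-1/(2r+\gamma)}$, the condition is $t\Psi(t)\le C\lambda^{2r}$. It forces $t\le C\lambda$, which gives (a). The left side increases with $t$, and its least value, at $t=1/p$, is of order $p^{-\beta}$. This gives (b). If $s\asymp\lambda$, the condition is equivalent to $p\gtrsim\max\{\lambda^{-1},\lambda^{1+(1-\gamma)\theta-2r}\}$, which gives (c). $\square$

By Theorem 3.9(b), the necessity in (b) applies to every predictor that is a landmark function. It still holds if the predictor is nonlinear, uses the labels to choose its features, or knows $\rho$ and $f$.

**Table 1.** Numbers of uniformly sampled columns. An entry $e$ stands for $n^{e/(2r+\gamma)}$. The bound of [8] has an additional factor $\log n$.

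| Smoothness | Sufficient by [8] | Necessary and sufficient, $m$ free | Necessary and sufficient, $m$ minimal |
|---|---|---|---|
| $\frac12\le r\le1$ | $1$ | $1$ | $1$ |
| $1\le r\le\frac32$ | $r$ | $\dfrac r{r-\gamma(r-1)}$ | $1+2\gamma(r-1)$ |
| $r\ge\frac32$ | $r$ | $\dfrac{2r}{3-\gamma}$ | $2r-2+\gamma$ |

## 5. Conclusion

For bounded kernels under the capacity and source conditions (2), we have found the minimax expected error of $m$ features built from $p$ unlabeled points, up to constant factors. Sampling more than $m$ columns, as proposed in [7, 14], can give a polynomial gain over plain Nyström unless $\gamma=1$ and $r\le1$. With $q\ge r-1$, RNyström is optimal among landmark maps for all $m$ and $p$, and among all feature maps once $p\gtrsim m^{1/\gamma}$. For smaller $p$, adding Gaussian features attains the optimum. The same analysis gives the exact order of the number of uniform columns needed for minimax regression. The lower bounds concern the worst case over the class, so a particular kernel and distribution may need fewer columns.
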